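\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newenvironment{proof}{\par\noindent\textit{Proof.}}{\hfill$\square$\par\medskip}

\title{\bf Exact Independent Increments in Covariate Adjusted Trials with Bounded, Delayed Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group sequential designs are calibrated by treating the accumulating evidence as a Brownian motion whose drift is the treatment effect. With covariate adjustment and participants still in follow-up, this is only a large sample approximation. We show that it can be made exact, and we determine what exactness costs in calendar time. The setting is a two-arm trial with simple 1:1 randomization, bounded measurements at scheduled visits, no dropout, and recruitment at a constant rate for as long as needed. The effect is a smooth function of the two arm means. Using auxiliary randomization, we construct a monitoring process that is exactly a Brownian motion with this drift, for every data distribution and every trial size. Asymptotically, the earliest possible analysis times are governed by a quantity that we call the global information, and our process attains them. The global information can be much smaller than the semiparametric information. The gap disappears if the drift need only equal the effect in a shrinking neighborhood of the null, and increase with it elsewhere. Standard boundaries then have exactly their nominal Type I error and power, with asymptotically no delay relative to a semiparametric efficient estimator. The timing results come without rates of convergence.
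\end{abstract}

\section{Introduction}\label{sec:intro}

In a group sequential design (GSD), the treatment effect is estimated at several analysis times and each estimate is compared with a boundary. The boundaries and the power are computed from one probability model: the estimate multiplied by its information is a Brownian motion, observed on the information scale, whose drift is the effect. \citet{STR} and \citet{JT} justified this model asymptotically for efficient estimators. \citet{VBR} used orthogonalization to extend it to any regular, asymptotically linear estimator. They combined this with information adaptive analysis times \citep{MT}, so that precision gained from covariates shortens the trial. \citet{TD22} developed estimators that use the partial records of pipeline participants, who are enrolled but have no primary outcome yet. \citet{TD25} characterized the linear transformations that give independent increments.

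All of these guarantees are asymptotic. In the simulations of \citet{VBR}, an information adaptive design with orthogonalized estimators rejected a true null 5.4\% of the time at nominal level 5\%. In another scenario the power was 86.1\% against a target of 88\%. They reduced the first discrepancy by a small sample correction, and listed exact inference and better timing of analyses as future work. We ask whether the Brownian model itself can hold exactly, under the null and the alternatives, without giving up the information in covariates and pipeline participants. There are two obstacles.

The first is that analyses share participants. A short-term outcome used today predicts, in an unknown way, the primary outcome that the same participant contributes later. An exact distribution for each estimate separately is therefore not enough. The joint distribution must be exact, and an interim result cannot be revised once it is reported.

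The second is that normal tails are thin. A trial under one distribution occasionally produces data that are typical of a very different one. An exactly normal estimate must be protected against every such event. This constraint is invisible to the local calculations behind semiparametric efficiency.

We overcome the first obstacle and quantify the second, for the bounded, delayed outcomes described in Section~\ref{sec:data}. Theorem~\ref{th:main} gives an exact Brownian motion whose drift is the effect. It also shows that the fastest such process runs, asymptotically, on a clock that we call the global information. Theorem~\ref{th:test} shows that the semiparametric clock is recovered if large effects are compressed by a known increasing function. This suffices for exact Type I error and power with standard boundaries. Both results use auxiliary randomization and allow recruitment to continue as long as needed.

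Exact power through a random sample size goes back to \citet{Stein}, who obtained it for normal data after \citet{Dantzig} had ruled out a fixed sample size. The nonparametric rule of \citet{CR} is efficient but has only asymptotic guarantees. \citet{Huber} gave a sequential estimator of a bounded mean with an exactly known relative error distribution. These works concern a single estimate from completely observed data. More recently, \citet{AB} bounded the error of the group sequential normal approximation, and \citet{MW} proved distribution-uniform asymptotic validity of group sequential boundaries. \citet{MR} obtained finite sample intervals for a bounded mean with asymptotically Gaussian width. To our knowledge, neither an exact Brownian monitoring process for a nonparametric trial with delayed outcomes nor its optimal clock has been given. One ingredient is borrowed from work on Bernoulli factories \citep{KO}: the use of reverse time supermartingales to turn approximations into exact draws \citep{NP,LKPR}.

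Section~\ref{sec:data} defines the data and the two measures of information. Section~\ref{sec:method} presents the construction and the main theorem. Section~\ref{sec:design} treats information adaptive tests, Section~\ref{sec:example} gives examples, and Section~\ref{sec:disc} discusses limitations. Proofs are in the Appendix.

\section{Data Structure, Estimands and Information}\label{sec:data}

\subsection{Data Structure}

Participant $i=1,2,\dots$ enters at calendar time $i/n$. The recruitment rate $n$ is a positive integer and indexes the size of the trial. The full records are independent copies of
\[
(W,A,X_1,\dots,X_{J-1},Y).
\]
The baseline variables $W\in[0,1]^d$ and the arm $A\in\{0,1\}$ are seen at entry. The intermediate outcomes $X_j\in[0,1]^d$ are seen $u_j$ time units after entry, and the primary outcome $Y\in[0,1]$ after $u_J$ units. Here $J\ge1$ and $0=u_0<u_1<\dots<u_J$. There is no dropout. Let $H_j$ be the history through visit $j$, so that $H_0=(W,A)$ and $H_J$ is the full record. For a law $P$ of the record, $P_j$ denotes the law of $H_j$.

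The model $\cM$ contains every law under which $A$ is independent of $W$ and $P(A=1)=1/2$. It is compact under weak convergence. At a time $t>u_J$, the number of participants whose latest visit is $j$ equals $nc_j+O(1)$, where
\[
c_j=u_{j+1}-u_j\quad(j<J),\qquad c_J=t-u_J .
\]

\subsection{Estimands and Monitoring Processes}

Let $\mu_a=E(Y\mid A=a)$ and $\mu=(\mu_0,\mu_1)$. The estimand is $\theta(P)=h(\mu)$, where $h\in C^4(\mathbb R^2)$ is not constant on $[0,1]^2$. The main example is the difference in means. For a log relative risk or log odds ratio, one takes an $h$ that agrees with it on a chosen compact subset of $(0,1)^2$.

Fix $\bar x>0$, so that the maximum information is $n\bar x$. Let $\mathcal F_t$ be generated by the data available at time $t$ and by auxiliary random numbers that are independent of the data. A \emph{monitoring process} is a family $\{S(s),\tau(s):0\le s\le n\bar x\}$, defined without knowledge of $P$, with two properties. The $\tau(s)$ are almost surely finite stopping times, nondecreasing in $s$, and each $S(s)$ is $\mathcal F_{\tau(s)}$-measurable. We call $\tau(s)$ the time at which $S(s)$ is \emph{released}. The corresponding estimate is $S(s)/s$ and the test statistic is $S(s)/\sqrt s$. The process is \emph{Brownian with drift $\vartheta$} if $S(s)-\vartheta s$ is a standard Brownian motion in its own filtration.

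\subsection{Two Measures of Information}

Let $\psi=2Y\sum_a 1\{A=a\}\,\partial h(\mu)/\partial\mu_a$, with the derivatives evaluated at $\mu(P)$. Put
\[
\phi_0=E(\psi\mid W)-E\psi,\qquad \phi_j=E(\psi\mid H_j)-E(\psi\mid H_{j-1})\quad(j\ge1).
\]
For $t>u_J$, the semiparametric variance bound under monotone missingness \citep[see][]{Tsiatis} is $v_t(P)/n$, where
\[
v_t(P)=\sum_{j=0}^J\frac{E\phi_j^2}{t-u_j}.
\]
We write $\cI_t(P)=1/v_t(P)$. This information includes all the precision available from baseline variables and intermediate outcomes.

Let $\KL(P,Q)=E_P\log(dP/dQ)$ and $D_t(P,Q)=\sum_{j=0}^Jc_j\KL(P_j,Q_j)$. We define the \emph{global information} as
\begin{equation}\label{eq:J}
\cJ_t(P)=\inf_{Q\in\cM:\ \theta(Q)\ne\theta(P)}\ \frac{2D_t(P,Q)}{\{\theta(Q)-\theta(P)\}^2}.
\end{equation}
Informally, $\cI_t$ is the curvature at $\theta(P)$ of the smallest divergence needed to move the estimand to a given value. The quantity $\cJ_t$ is the curvature of the steepest parabola with the same vertex that lies below this curve everywhere. It is a distribution dependent Pinsker constant, similar to those studied by \citet{OW}.

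Lemma~\ref{lem:info} shows that $\cJ_t\le\cI_t$, and that $\cJ_t$ increases strictly from $0$ to $\infty$ on $t>u_J$. The times at which the two measures reach a level $x>0$ are
\[
t^{\cI}_P(x)=\inf\{t>u_J:\cI_t(P)\ge x\},\qquad
t^{\cJ}_P(x)=\inf\{t>u_J:\cJ_t(P)\ge x\}.
\]

\section{Releasing Estimates To Get Exact Independent Increments}\label{sec:method}

\subsection{Method for Constructing the Monitoring Process}\label{subsec:method}

The construction has two phases. A \emph{fast phase} monitors the estimated global information. Whenever a new level is reached, it combines the current covariate adjusted estimate with the previous release and adds normal noise. These releases have approximately the required joint law. We arrange that their density lies below a suitable target at every point, including the far tails. A \emph{completion phase}, which is rarely entered, then supplies exactly the missing probability. It never changes a value that has been released.

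We take $\bar x=1$. The general case follows by constructing $S^*$ with the drift multiplied by $\sqrt{\bar x}$ and setting $S(s)=\sqrt{\bar x}\,S^*(s/\bar x)$.

\paragraph{Coarsening.} Fix an integer $r\ge2$. Round each coordinate other than $A$ at random, without bias, to a neighboring point of $\{0,1/r,\dots,1\}$. With probability $1/r$, decided independently at entry, replace all these coordinates by independent uniform grid points. The resulting law $P^{(r)}$ belongs to $\cM$, and each grid record has probability bounded below uniformly in $P$. Moreover $\theta(P)=h_r(\mu(P^{(r)}))$, where
\[
h_r(\mu)=h\left(\frac{\mu_0-1/(2r)},{1-1/r}\right)
\]
is shorthand for $h$ evaluated after applying the map $\mu_a\mapsto\{\mu_a-1/(2r)\}/(1-1/r)$ to both arguments. The resolution $r$ will grow slowly with $n$.

The coarsened records form a finite tree. Its nodes $e$ are the root, where $W$ is drawn, and the possible histories $H_{j-1}$, where the value at visit $j$ is drawn. Put $u_e=0$ for the root and $u_e=u_j$ for such a history. Let $p_e$ be the probability vector at node $e$. Then $p=(p_e)$ lies in a product of simplices $\cS$, with interior $\cS^\circ$. The drift is $F(p)=h_r(\mu(p))$, which is a $C^4$ function because $\mu(p)$ is a polynomial. Write
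\[
\Sigma_e(p)=\mathrm{diag}(p_e)-p_ep_e^\top,\qquad
\sigma_e^2(p)=\nabla_eF(p)^\top\Sigma_e(p)\nabla_eF(p).
\]

At each node we keep a \emph{list} of the values drawn there, in order of enrollment. At time $t$ it has $N_e(t)$ entries, with frequency vector $\widehat p_{e,t}$. The standardization estimator and the log likelihood ratio against $q\in\cS$ are
\[
\widehat\theta_t=F(\widehat p_t),\qquad
\Lambda_t(q)=\sum_eN_e(t)\KL(\widehat p_{e,t},q_e).
\]
When every list is nonempty and $\widehat p_t\in\cS^\circ$, define
\begin{equation}\label{eq:Vhat}
\widehat v_t=n\sum_e\frac{\sigma_e^2(\widehat p_t)}{N_e(t)},\qquad
\widehat V_t=\sup_{q\ne\widehat p_t}\frac{n\{F(q)-\widehat\theta_t\}^2}{2\Lambda_t(q)}.
\end{equation}
Otherwise put $\widehat V_t=\infty$. Appendix~\ref{app:fast} shows that $\widehat v_t\le\widehat V_t$.

\paragraph{Fast phase.} The tuning constants are $\eta,\rho\in(0,1)$ and $R,c_*,t_{\max}>0$. Let $K=\lceil1/\eta\rceil$, $\nu_k=K/k$, and $\cT=\{u_J+i\eta:i\ge1\}\cap[0,t_{\max}]$. Our goal is a normal vector $(\widetilde\theta_1,\dots,\widetilde\theta_K)$ with means $F(p)$ and covariances $\nu_{\max(k,l)}/n$.

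With probability $\rho$, skip the fast phase. Otherwise draw $\zeta$ uniformly from $[\eta,2\eta]$ and do the following for $k=1,\dots,K$.
\begin{enumerate}
\item Let $t_k$ be the first $t\in\cT$ with $(1+\zeta)\widehat V_t\le\nu_k$. If there is none, end the fast phase.
\item Put $b_1=0$, and $b_k=(\nu_k-\widehat v_{t_k})/(\nu_{k-1}-\widehat v_{t_k})$ for $k>1$. Put $\gamma_k=(1-b_k)(\nu_k-\widehat v_{t_k})$. With a new standard normal variable $\xi_k$, form
\begin{equation}\label{eq:rec}
\widetilde\theta_k=b_k\widetilde\theta_{k-1}+(1-b_k)\widehat\theta_{t_k}+\sqrt{\gamma_k/n}\ \xi_k .
\end{equation}
\item Release $\widetilde\theta_k$ at time $t_k$ if all entries of $\widehat p_{t_k}$ are at least $c_*$ and $\sqrt n\,|\widetilde\theta_l-\widehat\theta_{t_k}|\le R$ for all $l\le k$. Otherwise discard it and end the fast phase.
\end{enumerate}

\paragraph{Completion phase.} If fewer than $K$ values have been released, we continue in steps $m=M,M+1,\dots$, where $M\ge nt_{\max}$. Step $m$ takes place as soon as time $t_{\max}$ has passed and every list has $m$ entries. Let $q_m\in\cS$ collect the frequencies of the first $m$ entries of the lists.

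Appendix~\ref{app:slow} defines explicit subprobability densities $L_m^k(z_1,\dots,z_k)$ that depend on the data only through $q_m$. Put $L_m^0=1$. Let $\bar L_M^k$ be the conditional density given $q_M$ of the first $k$ fast releases, on the event that there are at least $k$. For $m>M$ let $\bar L_m^k=E(L_{m-1}^k\mid q_m)$. These functions are averages over orderings of the lists, assignments and auxiliary random numbers, so they do not involve $p$.

At step $m$, consider $k=1,\dots,K$ in turn. If exactly $k-1$ values $z_1,\dots,z_{k-1}$ have been released, release $z_k$ according to the subprobability density
\begin{equation}\label{eq:release}
\frac{L_m^k(z_1,\dots,z_k)-\bar L_m^k(z_1,\dots,z_k)}
{L_m^{k-1}(z_1,\dots,z_{k-1})-\int\bar L_m^k(z_1,\dots,z_{k-1},z)\,dz},
\end{equation}
where $0/0=0$. With the remaining probability, wait for the next step.

In either phase, the released values are denoted $\widetilde\theta_k$. We set $S(0)=0$ and $S(nk/K)=(nk/K)\widetilde\theta_k$, and join consecutive values by independent Brownian bridges. Each bridge is released with its right endpoint.

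\subsection{Properties of the Monitoring Process}

\begin{theorem}[Exact Law and Optimal Timing]\label{th:main}
Assume the setting of Section~\ref{sec:data}.
\begin{enumerate}
\item[(a)] There are monitoring processes $(S_n,\tau_n)$ such that, for every $n$ and every $P\in\cM$, $S_n$ is Brownian with drift $\theta(P)$ and $E_P\tau_n(n\bar x)<\infty$. In addition, for every $x\in(0,\bar x]$ and every weakly convergent sequence $P^n\to P$ in $\cM$,
\[
E_{P^n}\{\tau_n(nx)-t_P^{\cJ}(x)\}_+\longrightarrow0 .
\]
\item[(b)] Let $(S_n,\tau_n)$ be any monitoring processes that are Brownian with drift $\theta(Q)$ under every $Q\in\cM$. Then for every $P\in\cM$, $x\in(0,\bar x]$ and $t<t_P^{\cJ}(x)$,
\[
P\{\tau_n(nx)\le t\}\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

Thus, under each fixed $P$, our release times converge in mean to $t_P^{\cJ}(x)$, and no exact process is asymptotically faster at any $P$ or $x$. No working model needs to be correct, and no smoothness of the regression functions is assumed. Every decision rule or confidence procedure that is a function of the released path has exactly its Brownian operating characteristics. This includes continuous monitoring and confidence intervals computed after stopping.

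\section{Information Adaptive Design with Exact Type I Error and Power}\label{sec:design}

The infimum in \eqref{eq:J} may be determined by laws whose effect is far from $\theta(P)$. A test does not need the drift to equal such an effect. It is enough that larger effects give larger drifts. This relaxation removes the asymptotic cost of exactness.

\begin{theorem}[Exact Law at the Semiparametric Clock]\label{th:test}
Assume the setting of Section~\ref{sec:data}, and let $\delta_n>0$ tend to zero.
\begin{enumerate}
\item[(a)] There are known, strictly increasing functions $g_n$, with $g_n(\theta)=\theta$ for $|\theta|\le\delta_n$, and monitoring processes $(S_n,\tau_n)$ with the following properties. For every $n$ and $P\in\cM$, $S_n$ is Brownian with drift $g_n(\theta(P))$ and $E_P\tau_n(n\bar x)<\infty$. For every $x\in(0,\bar x]$ and every weakly convergent sequence $P^n\to P$ in $\cM$,
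\[
E_{P^n}\{\tau_n(nx)-t_P^{\cI}(x)\}_+\longrightarrow0 .
\]
\item[(b)] Suppose $\sqrt n\,\delta_n\to\infty$. Let $(S_n,\tau_n)$ be any monitoring processes that are Brownian with drift $\theta(Q)$ under every $Q\in\cM$ with $|\theta(Q)|\le\delta_n$. If $\theta(P)=0$, $x\in(0,\bar x]$ and $u_J<t<t_P^{\cI}(x)$, then $P\{\tau_n(nx)\le t\}\to0$.
\end{enumerate}
\end{theorem}

Consider a one-sided GSD with analyses at information levels $nx_1<\dots<nx_{K'}\le n\bar x$ and fixed efficacy and futility boundaries for the test statistics. Suppose that under the Brownian model it has level $\alpha$ and power $1-\beta$ at $\theta_A=a/\sqrt n$, where $a>0$. Let $\pi_k(a')$ be its probability, under that model, of stopping at analysis $k$ when the drift is $a'/\sqrt n$. Run this design on the process of Theorem~\ref{th:test}(a), with $\delta_n=an^{-1/4}$.

\begin{corollary}\label{cor:gsd}
For every $n$ and $P\in\cM$, the rejection probability is exactly $\alpha$ if $\theta(P)=0$ and exactly $1-\beta$ if $\theta(P)=\theta_A$. It is at most $\alpha$ if $\theta(P)\le0$ and at least $1-\beta$ if $\theta(P)\ge\theta_A$. If $P^n\to P$ weakly in $\cM$ and $\sqrt n\,\theta(P^n)\to a'\in\mathbb R$, then
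\[
\limsup_{n\to\infty}E_{P^n}(\text{trial duration})\le\sum_{k=1}^{K'}\pi_k(a')\,t_P^{\cI}(x_k).
\]
\end{corollary}

The right side is the expected duration that large sample theory assigns to the same design when it is run with a semiparametric efficient estimator.

\section{Examples}\label{sec:example}

Let $\theta=\mu_1-\mu_0$. First suppose that $J=1$, $W$ is constant, and $Y$ is binary with success probability $0.1$ in both arms. Then $\cI_t=(t-u_1)/0.36\approx2.78(t-u_1)$. Choosing success probabilities $0.05$ and $0.6$ for $Q$ in \eqref{eq:J} gives $\cJ_t\le1.889(t-u_1)$. A process with drift $\theta$ under every law therefore needs, asymptotically, at least 47\% more primary outcomes than the usual calculation suggests. The test in Corollary~\ref{cor:gsd} needs no such increase.

Next let $P$ be arbitrary. Choose $P'\in\cM$ with $|\theta(P')-\theta(P)|\ge1$ and put $Q=(P+P')/2$. Then $D_t(P,Q)\le t\log2$, and so $\cJ_t(P)\le8t\log2$. The global information is thus bounded however prognostic the covariates are. In contrast, $\cI_t$ is infinite when $Y$ is a function of $W$.

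\section{Discussion}\label{sec:disc}

A data dependent analysis time is usually viewed as one more source of approximation error. For an exact Brownian law it is necessary, and it cannot be bounded. To see this for the difference in means, suppose that $\tau(s)\le t$ under every law, for some $s>0$ and finite $t$. Along a segment $(1-\lambda)P+\lambda Q$, the probability that $S(s)\le0$ is then a polynomial in $\lambda$. It cannot equal $\Phi(-\sqrt s\,\theta)$ on an interval over which $\theta$ varies. Some restriction on the tails of $Y$ is also unavoidable \citep{BS}.

Our results establish what is achievable, and they do not provide a ready trial protocol. The value of $n$ from which each resolution $r$ may be used is obtained by compactness, so we have no rate for the release times. We have not studied the computation of \eqref{eq:release} or the delay at realistic sample sizes. Decisions must be based on the released path alone, because the raw data and the release times may carry information about its future increments. Optimality refers to calendar time while recruitment continues. Designs that close recruitment before the final analysis, and trials with dropout, are not covered.

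\appendix

\section{Analysis of the Completion Phase}\label{app:slow}

In Appendices~\ref{app:slow} and~\ref{app:fast}, the tree is fixed and $F$ is any $C^4$ function on a neighborhood of $\cS$. We write $\varphi(y;w)$ for the $N(0,w)$ density.

Under $p\in\cS^\circ$, the trial can be generated from independent i.i.d.\ lists and independent assignments, with each participant taking the next unused entry at each node reached. We identify entries with indicator vectors. Let $\cG_m$ be generated by $q_m$ and all list entries after the $m$th, and write $E_m=E(\cdot\mid\cG_m)$. These $\sigma$-fields decrease in $m$. Given $\cG_m$, the first $m$ entries of the lists are in independent, uniformly random orders.

\subsection*{Definition of the Densities}

Constants in this Appendix depend only on $F$ and the tree. Let $\Sigma$ be block diagonal with blocks $\Sigma_e$, and put
\[
\sigma^2=\sum_e\sigma_e^2,\qquad F_1=\tfrac12\mathrm{tr}(\Sigma\nabla^2F),\qquad T_m=F(q_m)-F_1(q_m)/m .
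\]
Given $\cG_m$, the vector $q_{m-1}-q_m$ has mean zero, covariance $\Sigma(q_m)/(m-1)^2$ and size $O(1/m)$. Taylor's theorem gives $E_mf(q_{m-1})=f(q_m)+O(m^{-2})$ for $f=F_1$ and $f=\sigma^2$. It also gives $E_mF(q_{m-1})=F(q_m)+F_1(q_m)/m^2+O(m^{-3})$. Hence $\Delta=T_{m-1}-T_m$ satisfies, for a constant $B$,
\begin{equation}\label{eq:Delta}
|\Delta|\le B/m,\qquad |E_m\Delta|\le B/m^3,\qquad E_m\Delta^2=\sigma^2(q_m)/m^2+O(m^{-3}).
\end{equation}
Let $\lambda_0=\max(2B^2,\sup_{\cS}\sigma^2+2)$. For $m\ge4\lambda_0n$ define
\[
w_m=\frac1n-\frac{\sigma^2(q_m)}m-m^{-4/3},\qquad \bar w_m=\frac1n-\frac{\lambda_0}m .
\]
Both lie in $[1/(2n),1/n]$, and $1/m\le w_m-\bar w_m\le\lambda_0/m$. Put $L_m=\min(G_m,\bar G_m)$, where
\[
G_m(z)=e^{-2nm^{-4/3}}\varphi(z-T_m;w_m),\qquad
\bar G_m(z)=m\sqrt n\exp\left\{-\frac{(z-T_m)^2}{2\bar w_m}\right\}.
\]
Finally let
\begin{equation}\label{eq:LK}
L_m^K(z_1,\dots,z_K)=L_m(z_K)\prod_{l<K}\varphi\{z_l-z_{l+1};(\nu_l-\nu_{l+1})/n\},
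\end{equation}
and let $L_m^k$ be its marginal in the first $k$ coordinates, $1\le k\le K$.

\begin{lemma}\label{lem:kernel}
There is a constant $m_0$ such that the following hold for all $n$, all $m\ge\max(m_0,4\lambda_0n)$, all lists and all $z$.
\begin{enumerate}
\item[(i)] $E_{m+1}L_m(z)\le L_{m+1}(z)$.
\item[(ii)] $1-4nm^{-4/3}\le\int L_m\le1$.
\item[(iii)] $L_m(z)\ge\varphi(z-T_m;\bar w_m)/4$, and $L_m(z)=G_m(z)$ if $n(z-T_m)^2\le2\log m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $y=z-T_m$. Note that $2nm^{-4/3}\le1$ and
\begin{equation}\label{eq:ratio}
\log\frac{G_m}{\bar G_m}=\frac{y^2}2\left(\frac1{\bar w_m}-\frac1{w_m}\right)-\log m-\frac12\log(2\pi nw_m)-2nm^{-4/3}.
\end{equation}
The difference of reciprocals lies between $n^2/m$ and $2\lambda_0n/(mw_m)$.

If $G_m>\bar G_m$, then \eqref{eq:ratio} gives $y^2/(2w_m)>2\log m$. This set has $N(0,w_m)$ probability at most $2m^{-2}$, which proves (ii). It also proves the second part of (iii). The first part follows from $G_m\ge e^{-1}2^{-1/2}\varphi(y;\bar w_m)$ and $\bar G_m\ge\varphi(y;\bar w_m)$.

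We prove (i) for the step from $m-1$ to $m$. It suffices to show that $E_m\bar G_{m-1}\le\bar G_m$ everywhere, and that $E_mG_{m-1}\le G_m$ wherever $G_m\le\bar G_m$.

For the first inequality put $\xi=y/\bar w_m$. Then
\[
-\frac{(y-\Delta)^2}{2\bar w_{m-1}}\le-\xi(y-\Delta)+\frac{\xi^2\bar w_{m-1}}2 .
\]
Hoeffding's lemma and \eqref{eq:Delta} give
\[
\log E_me^{\xi\Delta}\le\frac{|\xi|B}{m^3}+\frac{\xi^2B^2}{2m^2}\le\frac{\xi^2B^2}{m^2}+m^{-4}.
\]
Since $\bar w_{m-1}+2B^2/m^2\le\bar w_m$ and $(m-1)\exp(m^{-4})\le m$, the inequality follows.

For the second put $\xi=y/w_m$ and $\Gamma^2=\xi^2+1/w_m$. If $G_m\le\bar G_m$, then \eqref{eq:ratio} gives $n^2y^2\le2m(\log m+2)$. Therefore $1\le\Gamma^2\le Cm\log m$. Let $\kappa=(m-1)^{-4/3}-m^{-4/3}$, so that $\kappa\ge m^{-7/3}$. The variable $\varepsilon=w_m-w_{m-1}$ satisfies
\[
|\varepsilon|\le C/m^2,\qquad E_m\varepsilon=\sigma^2(q_m)/m^2+\kappa+O(m^{-3}).
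\]
On the rectangle $|y'-y|\le B/m$, $|w'-w_m|\le C/m^2$, the function $\log\varphi(y';w')$ varies by $O(\Gamma/m+\Gamma^2/m^2)=O(1)$. Hence the $j$th derivative of $\varphi$ in $y'$ is $O(\Gamma^j)\varphi(y;w_m)$ there, for $j\le4$. Using $\partial_w\varphi=\frac12\partial_y^2\varphi$, Taylor's theorem gives
\begin{align*}
\frac{E_m\varphi(y-\Delta;w_m-\varepsilon)}{\varphi(y;w_m)}
&=1+\xi E_m\Delta+\frac12\left(\xi^2-\frac1{w_m}\right)E_m(\Delta^2-\varepsilon)+O\left(\frac{\Gamma^3}{m^3}\right)\\
&=1-\frac\kappa2\left(\xi^2-\frac1{w_m}\right)+O\left(\frac{\Gamma^3}{m^3}\right).
\end{align*}
The exponential prefactors of $G_{m-1}$ and $G_m$ have ratio $e^{-2n\kappa}\le e^{-\kappa/w_m}$. Thus
\[
E_mG_{m-1}/G_m\le\exp\{-\kappa\Gamma^2/2+C\Gamma^3/m^3\}.
\]
This is at most $1$ for $m\ge m_0$, because $\Gamma/m^3=O(m^{-5/2}\sqrt{\log m})=o(m^{-7/3})$.
\end{proof}

\subsection*{Exactness of the Joint Law}

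Let $N$ be the step at which $\widetilde\theta_K$ is released, with $N=0$ if the fast phase releases it.

\begin{lemma}\label{lem:exact}
Suppose $M\ge\max(m_0,4\lambda_0n,nt_{\max})$ and
\begin{equation}\label{eq:dom}
\bar L_M^k\le L_M^k\quad\text{pointwise, for all $k$ and all values of $q_M$.}
\end{equation}
Then, under every $p\in\cS^\circ$, $S$ is Brownian with drift $F(p)$ and $P(N>m)\le4nm^{-4/3}$ for $m\ge M$.
\end{lemma}

\begin{proof}
By \eqref{eq:dom} and Lemma~\ref{lem:kernel}(i), $\bar L_m^k\le L_m^k$ for all $m\ge M$. Also $\int L_m^k\,dz_k\le L_m^{k-1}$. Thus \eqref{eq:release} is a subprobability density.

We claim that after move $k$ of step $m$, the first $k$ released values have conditional subprobability density $L_m^k$ given $\cG_m$. Use induction on $m$, and on $k$ within each step. Before the move, this density is $\bar L_m^k$. For $m=M$ that is the definition, since the fast phase uses at most $M$ entries of any list. For $m>M$ it follows from the induction hypothesis and $\cG_m\subset\cG_{m-1}$.

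At this point the first $k-1$ released values have density $L_m^{k-1}$. On the event that exactly $k-1$ values have been released, their density is therefore the denominator of \eqref{eq:release}. The move adds $L_m^k-\bar L_m^k$ to the density of the first $k$ values, which proves the claim.

Lemma~\ref{lem:kernel}(ii) now bounds $P(N>m)$. As $m\to\infty$, Lemma~\ref{lem:kernel}(iii) and the strong law give $L_m(z)\to\varphi\{z-F(p);1/n\}$ almost surely. By Fatou's lemma and \eqref{eq:LK}, the law of $(\widetilde\theta_1,\dots,\widetilde\theta_K)$ is setwise at least the normal law with means $F(p)$ and covariances $\nu_{\max(k,l)}/n$. Both are probability laws, so they are equal. The values $S(nk/K)$ thus have the required Brownian law, and the bridges extend it to $[0,n]$.
\end{proof}

\section{Analysis of the Fast Phase}\label{app:fast}

Constants may now also depend on the tuning constants, but not on $n$ or the data. Let $\pi_e(p)$ be the probability of reaching node $e$, and put $\omega_e(t,p)=(t-u_e)\pi_e(p)$. The chain rule gives $D_t(p,q)=\sum_e\omega_e(t,p)\KL(p_e,q_e)$. For $p\in\cS^\circ$ and positive weights $\omega$, define
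\[
V(p,\omega)=\sup_{q\in\cS,\ q\ne p}\frac{\{F(q)-F(p)\}^2}{2\sum_e\omega_e\KL(p_e,q_e)},\qquad V_t(p)=V(p,\omega(t,p)).
\]

The function $V$ is continuous. Indeed, write $q=p+\lambda f$, with $f$ a unit tangent vector and $0\le\lambda\le\mathrm{diam}(\cS)$. Set the ratio to zero when $q\notin\cS^\circ$. This extension is continuous because the divergence tends to infinity at the boundary. By Taylor's theorem the ratio also extends continuously to $\lambda=0$. So $V$ is the supremum of a jointly continuous function over a fixed compact set.

At $\lambda=0$, the supremum over $f$ equals $\sum_e\sigma_e^2(p)/\omega_e$ by the Cauchy--Schwarz inequality. Hence $\widehat v_t\le\widehat V_t$. In \eqref{eq:rec} we therefore have $\nu_k-\widehat v_{t_k}\ge\eta/2$ and $1/k\le1-b_k\le1$, so that
\begin{equation}\label{eq:gamma}
\eta/(2K)\le\gamma_k\le K .
\end{equation}

\subsection*{Domination of the Fast Releases}

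\begin{lemma}\label{lem:dom}
Fix the tuning constants and an integer $\ell\ge\max(8\lambda_0/\eta,t_{\max})$. Put $M=\ell n$. Then \eqref{eq:dom} holds for all sufficiently large $n$.
\end{lemma}

\begin{proof}
Fix $k$. All probabilities are conditional on $q_M$, and all densities are expressed in the coordinates $y_l=\sqrt n(z_l-T_M)$. Given also the orders of the lists, the assignments and $\zeta$, the density of the first $k$ releases is a product of three terms: the factor $1-\rho$, the normal transition densities of \eqref{eq:rec}, and the indicator that Steps 1 and 3 allow these releases. We take $\bar L_M^k$ to be the expectation of this product. By \eqref{eq:gamma}, the product is bounded by a constant. It vanishes unless
\begin{equation}\label{eq:strip}
\max_{l\le k}|y_l-y_k|\le2R .
\end{equation}

\emph{Tails.} Let $\widehat q$ be the frequency vector of $i$ independent draws from a law $q$ on $j$ points. \citet{Agrawal} proved that
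\[
E\exp\{\lambda i\,\KL(\widehat q,q)\}\le(1-\lambda)^{-(j-1)},\qquad0\le\lambda<1 .
\]
The same bound holds for sampling without replacement from a population with frequencies $q$, by the convex comparison of \citet{Hoeffding}. For vectors, this comparison can be seen as follows. Draw with replacement until $i$ distinct members have appeared. These form a sample without replacement. Given their set, each of the first $i$ draws is uniform on it. Now apply Jensen's inequality to the convex function $\widehat q\mapsto\exp\{\lambda i\,\KL(\widehat q,q)\}$.

The count $N_e(t)$ is determined by the assignments and the lists at earlier levels of the tree. Applying the bound one level at a time, starting from the last, gives $E\exp\{\lambda\Lambda_t(q_M)\}\le C_\lambda$ for every $t\in\cT$ and $0\le\lambda<1$.

For large $n$ we have $\sqrt n\,|T_M-F(q_M)|\le1$. A release at $y_k$ then requires $\sqrt n\,|\widehat\theta_{t_k}-F(q_M)|\ge|y_k|-R-1$. By \eqref{eq:Vhat} and Step 1, it requires
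\[
\max_{t\in\cT}\Lambda_t(q_M)\ge\frac{1+\eta}{2\nu_k}(|y_k|-R-1)_+^2 .
\]
Choose $\lambda<1$ with $\lambda(1+\eta)>1+\eta/2$. Markov's inequality and a union bound over $\cT$ give
\[
\bar L_M^k(y)\le C\exp\{-(1+\eta/2)y_k^2/(2\nu_k)\}.
\]
On the other hand, Lemma~\ref{lem:kernel}(iii) and \eqref{eq:LK} give, on the set \eqref{eq:strip},
\begin{align*}
L_M^k(y)&\ge\tfrac14\,\varphi(y_k;\nu_k-\lambda_0/\ell)\prod_{l<k}\varphi(y_l-y_{l+1};\nu_l-\nu_{l+1})\\
&\ge C^{-1}\exp\{-(1+\eta/4)y_k^2/(2\nu_k)\}.
\end{align*}
Here we used $\lambda_0/\ell\le\eta/8$ and $\nu_k\ge1$. Thus \eqref{eq:dom} holds outside a compact set of $y$ that does not depend on $n$ or $q_M$.

\emph{Center.} Suppose \eqref{eq:dom} fails for infinitely many $n$. Along a subsequence it then fails at values $q_M\to q\in\cS$ and points $y^{(n)}\to y$. By Lemma~\ref{lem:kernel}(ii) and (iii), the rescaled $L_M$ converges to $\varphi(\cdot;1-\sigma^2(q)/\ell)$ locally uniformly and in $L^1$. Hence $L_M^k(y^{(n)})\to f(y)>0$, where $f$ is the centered normal density with covariances
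\begin{equation}\label{eq:limitcov}
\nu_{\max(l,l')}-\sigma^2(q)/\ell .
\end{equation}
We obtain a contradiction by showing that $\limsup\bar L_M^k(y^{(n)})\le(1-\rho)f(y)$.

Suppose first that some $q_e$ has a zero entry. The count $N_e(t)$ is independent of the order of list $e$. By Markov's inequality, the probability that $N_e(t)>0$ and the corresponding entry of $\widehat p_{e,t}$ is at least $c_*$ tends to zero. Step 3 then gives $\bar L_M^k(y^{(n)})\to0$.

Now suppose $q\in\cS^\circ$. We use the invariance principle for sampling without replacement \citep[Theorem 24.1, applied to linear combinations]{Billingsley}. The centered sum of the first $\lfloor ns\rfloor$ entries of list $e$, divided by $\sqrt n$, converges on $0\le s\le\ell$ to a continuous Gaussian process with covariance $\Sigma_e(q)\{\min(s,s')-ss'/\ell\}$. The limits for different lists are independent. Induction over levels gives $N_e(t)/n\to\omega_e(t,q)$ in probability. It follows that $\widehat V_t\to V_t(q)$ and
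\[
\widehat v_t\to v_t:=\sum_e\sigma_e^2(q)/\omega_e(t,q)
\]
in probability. By the delta method, $\{\sqrt n(\widehat\theta_t-T_M)\}_{t\in\cT}$ converges in law to a centered normal vector $(U_t)$ with covariances $v_{\max(t,t')}-\sigma^2(q)/\ell$.

Fix $\zeta$ outside the finite set on which $(1+\zeta)V_t(q)=\nu_l$ for some $t$ and $l$. With probability tending to one, each $t_l$ then takes a fixed value or fails to exist. If $t_k$ fails to exist, the limiting density is zero. Otherwise drop the restrictions in Step 3, which can only increase the density. The product of transition densities is bounded and continuous in $y$, the rescaled estimates and the $\widehat v_{t_l}$. Its expectation therefore converges to the density at $y$ of the normal vector defined by
\[
Z_l=b_lZ_{l-1}+(1-b_l)U_{t_l}+\sqrt{\gamma_l}\,\xi_l ,
\]
where $b_l$ and $\gamma_l$ are now computed from $v_{t_l}$.

To identify this vector, add one independent $N(0,\sigma^2(q)/\ell)$ variable to all the $U_t$. This adds the same variable to all the $Z_l$, because each $Z_l$ is a weighted average of $U_{t_1},\dots,U_{t_l}$ plus independent noise. For the shifted variables, $\mathrm{Cov}(Z_{l'},U_{t_l})=v_{t_l}$ whenever $l'<l$. We have $\Var(Z_1)=\nu_1$, and induction gives
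\begin{align*}
\mathrm{Cov}(Z_{l'},Z_l)&=b_l\nu_{l-1}+(1-b_l)v_{t_l}=\nu_l,\\
\Var(Z_l)&=v_{t_l}+b_l^2(\nu_{l-1}-v_{t_l})+\gamma_l=\nu_l .
\end{align*}
The unshifted vector therefore has covariances \eqref{eq:limitcov} and density $f$. Integrating over $\zeta$ by bounded convergence, and including the factor $1-\rho$, gives the required bound.
\end{proof}

\subsection*{Release Times}

Fix $c>0$, and let $\cK$ be the set of $p\in\cS$ whose entries are all at least $c$. Put $t_p(x)=\inf\{t>u_J:xV_t(p)\le1\}$.

\begin{proposition}\label{prop:finite}
For every $n$ there is a monitoring process that, under every $p\in\cK$, is Brownian with drift $F(p)$ and has finite expected release times. Given $\epsilon>0$, for all sufficiently large $n$ it can be chosen so that
\[
\sup_{p\in\cK}\ \sup_{0<x\le1}E_p\{\tau(nx)-t_p(x)\}_+\le\epsilon .
\]
\end{proposition}

\begin{proof}
On $\cK$, each participant reaches each node with probability at least some $a_0>0$. Let $\Pi(m)$ be the number of participants needed to give every list $m$ entries. The binomial Chernoff bound shows that $\Xi=\sum_m\{\Pi(m)-2m/a_0\}_+$ has bounded expectation on $\cK$. If the completion phase is entered, it ends by time
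\begin{equation}\label{eq:slowtime}
t_{\max}+(2N/a_0+\Xi)/n .
\end{equation}
For the first assertion, always skip the fast phase. Then $\bar L_M^k=0$, and Lemma~\ref{lem:exact} gives exactness and $EN<\infty$.

For the second, note that $D_{t'}(p,q)-D_t(p,q)=(t'-t)\sum_e\pi_e(p)\KL(p_e,q_e)$. Since $F$ is Lipschitz, Pinsker's inequality gives an $a_1>0$ such that $1/V_{t'}(p)\ge1/V_t(p)+a_1(t'-t)$ for $p\in\cK$ and $t'>t>u_J$. Consequently $t_p(x')-t_p(x)\le(x'-x)/a_1$ for $x'\ge x\ge0$, and $t_p(0)=u_J$.

Set $t_{\max}=u_J+4/a_1+1$ and $c_*=c/2$, and take $M=\ell n$ as in Lemma~\ref{lem:dom}. Lemmas~\ref{lem:exact} and~\ref{lem:dom} give exactness for large $n$.

By continuity of $V$, we have $\widehat V_t\to V_t(p)$ in probability, uniformly over $p\in\cK$ and $t\in\cT$. At the first grid time after $t_p\{(1+3\eta)k/K\}$, the limit is at most $\nu_k/(1+3\eta)$. With probability tending to one uniformly on $\cK$, all the $t_k$ therefore exist and
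\[
t_{\lceil Kx\rceil}\le t_p(x)+4\eta/a_1+\eta\qquad\text{for all }0<x\le1 .
\]
The variables $\sqrt n\{\widehat\theta_t-F(p)\}$ are uniformly tight. By \eqref{eq:rec} and \eqref{eq:gamma}, so are the rescaled errors of the candidate releases. We can thus choose $R$ so that, for large $n$, the completion phase is entered with probability at most $3\rho$ under every $p\in\cK$. Lemma~\ref{lem:exact} then gives
\[
E_pN\le3\rho M+\sum_{m\ge M}4nm^{-4/3}=3\rho\ell n+O(n^{2/3}).
\]
By \eqref{eq:slowtime}, the supremum in the proposition is at most
\[
4\eta/a_1+\eta+3\rho(t_{\max}+2\ell/a_0)+o(1).
\]
Choose $\eta$, then $\ell$, then $\rho$, then $R$, and finally take $n$ large.
\end{proof}

\section{Proofs of Theorems 1 and 2}

\subsection*{Properties of the Global Information}

\begin{lemma}\label{lem:info}
For $P\in\cM$ and $t'>t>u_J$, we have $\cJ_t\le\cI_t$ and $\cJ_{t'}\ge\cJ_t+a_2(t'-t)$, for a constant $a_2>0$. Moreover $\cJ_t\le C_P(t-u_J)$ for a finite $C_P$.
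\end{lemma}

\begin{proof}
For small $\lambda$ define
\begin{equation}\label{eq:path}
\frac{dQ_\lambda}{dP}=\prod_{j=0}^J\left(1+\frac{\lambda\phi_j}{t-u_j}\right).
\end{equation}
The first factor depends only on $W$ and has mean one. Each later factor has conditional mean one given $H_{j-1}$. Hence $Q_\lambda\in\cM$. Expansion gives
\[
\theta(Q_\lambda)-\theta(P)=\lambda v_t+O(\lambda^2),\qquad D_t(P,Q_\lambda)=\lambda^2v_t/2+O(\lambda^3).
\]
This proves $\cJ_t\le\cI_t$ when $v_t>0$, and the case $v_t=0$ is trivial.

The second inequality follows from $D_{t'}-D_t=(t'-t)\KL(P,Q)$, Pinsker's inequality and the Lipschitz property of $h$ on $[0,1]^2$.

For the last, choose $(y_0,y_1)\in[0,1]^2$ with $h(y_0,y_1)\ne\theta(P)$. Obtain $Q$ from $P$ by replacing $Y$ with $y_A$ with probability $1-\lambda$. For small $\lambda>0$ we have $\theta(Q)\ne\theta(P)$, and $D_t(P,Q)\le(t-u_J)\log(1/\lambda)$.
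\end{proof}

We next show that coarsening loses no information in the limit. For a function $f$ of the two means, write
\[
V_t(P;f)=\sup_{Q\in\cM,\ Q\ne P}\frac{\{f(\mu(Q))-f(\mu(P))\}^2}{2D_t(P,Q)},
\]
so that $V_t(P;h)=1/\cJ_t(P)$. Fix a smooth, bounded, strictly increasing, $1$-Lipschitz function $\chi$ that is the identity on $[-1,1]$. Put $\chi_r(\theta)=\chi(r\theta)/r$.

\begin{lemma}\label{lem:usc}
Let $t>u_J$, let $P^n\to P$ weakly in $\cM$, and let $r=r(n)\to\infty$. Then
\[
\limsup_nV_t(P^n;h_r)\le1/\cJ_t(P),\qquad\limsup_nV_t(P^n;\chi_r\circ h_r)\le v_t(P).
\]
\end{lemma}

\begin{proof}
It suffices to bound the two ratios along an arbitrary sequence $Q^n\ne P^n$. By compactness we may assume that $Q^n\to Q$ weakly and $D^n:=D_t(P^n,Q^n)\to D\in[0,\infty]$. Note that $h_r\to h$ in $C^1([0,1]^2)$.

Suppose $D>0$. The second ratio tends to zero because $\chi_r=O(1/r)$. The first tends to $\{\theta(Q)-\theta(P)\}^2/(2D)$. Relative entropy is jointly lower semicontinuous under weak convergence \citep[Lemma 1.4.3]{DE}. So $D\ge D_t(P,Q)$, and this limit is at most $1/\cJ_t(P)$.

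Suppose $D=0$. Since $\chi_r$ is $1$-Lipschitz and $v_t\le1/\cJ_t$, it suffices to bound the upper limit of the first ratio by $v_t(P)$. Write $Pf=E_Pf$. Pinsker's inequality gives $\mu(Q^n)-\mu(P^n)=O(\sqrt{D^n})$. With $\psi$ defined at $P$, it follows that
\begin{equation}\label{eq:lin}
h_r(\mu(Q^n))-h_r(\mu(P^n))=(Q^n-P^n)\psi+o(\sqrt{D^n}).
\end{equation}

Consider the functions $f_j=c_j\sum_{l\le j}\phi_l/(t-u_l)$ of $H_j$. The $\phi_l$ are orthogonal and $\sum_{j\ge l}c_j=t-u_l$. Hence
\[
\sum_j\Var_P(f_j)/c_j=v_t(P),\qquad\sum_jf_j=\psi-P\psi-(A-\tfrac12)g(W),
\]
where $(A-\frac12)g(W)=E(\psi\mid H_0)-E(\psi\mid W)$. Approximate $g,f_0,\dots,f_{J-1}$ in $L^2(P)$ by continuous functions of the same arguments, and redefine $f_J$ by the second identity. Given $\epsilon>0$, this yields continuous $f_j(H_j)$ with $\sum_j\Var_P(f_j)/c_j\le v_t(P)+\epsilon$. Randomization gives $(Q^n-P^n)\psi=\sum_j(Q^n-P^n)f_j$.

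Now let $P',Q'$ be any laws, and let $|f|\le b$ with $P'f=0$. Apply the inequality $\KL(P',Q')\ge P'\log G-\log Q'G$ to $G=1-\lambda f$, where $0<\lambda<1/b$. Since $\log(1-y)\ge-y-y^2/\{2(1-|y|)\}$ for $|y|<1$, we get
\[
\lambda Q'f\le\KL(P',Q')+\frac{\lambda^2\Var_{P'}(f)}{2(1-\lambda b)}.
\]
Optimizing over $\lambda$, and repeating for $-f$, gives
\[
|Q'f|\le\{2\Var_{P'}(f)\KL(P',Q')\}^{1/2}+b\,\KL(P',Q').
\]
Use this for each centered $f_j$ and the laws of $H_j$. The Cauchy--Schwarz inequality gives
\[
|(Q^n-P^n)\psi|\le\Big\{2D^n\sum_j\Var_{P^n}(f_j)/c_j\Big\}^{1/2}+O(D^n).
\]
The variances converge because the $f_j$ are continuous. By \eqref{eq:lin}, the upper limit of the ratio is at most $v_t(P)+\epsilon$.
\end{proof}

\subsection*{Exactness and Attainment: Parts (a)}

For each $r\ge2$, the transition probabilities of all the laws $P^{(r)}$, $P\in\cM$, lie in one set $\cK$ of the form used in Proposition~\ref{prop:finite}. Apply that proposition with $\epsilon=1/r$, using the scaling in Section~\ref{subsec:method} if $\bar x\ne1$. Take $F=h_r\circ\mu$ for Theorem~\ref{th:main} and $F=\chi_r\circ h_r\circ\mu$ for Theorem~\ref{th:test}.

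Choose $n_2<n_3<\cdots$ so that the bound at resolution $r$ holds for all $n\ge n_r$. For Theorem~\ref{th:test}, require also that $\delta_n\le1/r$ for $n\ge n_r$. When $n_r\le n<n_{r+1}$, use resolution $r(n)=r$ and put $g_n=\chi_r$. When $n<n_2$, use the first assertion of the proposition with $F=h_2\circ\mu$, and let $g_n$ be the identity. The processes so defined have the stated drifts and finite expected release times, for all $n$ and $P$.

Let $P^n\to P$. The coarsened versions of $P^n$ at resolution $r(n)$ also converge weakly to $P$. Denote their transition probabilities by $p^n$. The supremum defining $V_t(p^n)$ runs over grid laws, which form a subset of $\cM$, so Lemma~\ref{lem:usc} applies to it.

If $t>t_P^{\cJ}(x)$, then $\cJ_t(P)>x$ by Lemma~\ref{lem:info}. In the construction for Theorem~\ref{th:main}, we therefore have $xV_t(p^n)<1$, and so $t_{p^n}(x)\le t$, for large $n$. Proposition~\ref{prop:finite} gives
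\[
\limsup_nE_{P^n}\{\tau_n(nx)-t_P^{\cJ}(x)\}_+\le t-t_P^{\cJ}(x).
\]
Let $t$ decrease to $t_P^{\cJ}(x)$.

If $t>t_P^{\cI}(x)$, then $xv_t(P)<1$, because $v_t(P)$ is strictly decreasing in $t$ or identically zero. The same argument, with the second bound of Lemma~\ref{lem:usc}, proves Theorem~\ref{th:test}(a).

\subsection*{Lower Bounds: Parts (b)}

We use a change of measure argument of the kind due to \citet{Bahadur}. Fix $t>u_J$ and laws $Q^n$. Let $\Delta_n=\theta(Q^n)-\theta(P)$, and let $\ell_n$ be the log likelihood ratio of $P$ to $Q^n$ for the data at time $t$. Suppose that $S_n$ has drift $\theta(P)$ under $P$ and $\theta(Q^n)$ under $Q^n$, and that
\begin{equation}\label{eq:lr}
n\Delta_n^2\to\infty,\qquad 2\ell_n/(n\Delta_n^2)\to x_0<x\quad\text{in $P$-probability}.
\end{equation}
For $0<\epsilon<1$ consider the $\mathcal F_t$-measurable event
\[
\mathcal E_n=\left\{\tau_n(nx)\le t,\ \ \Big|\frac{S_n(nx)}{nx}-\theta(P)\Big|\le\epsilon|\Delta_n|,\ \ 2\ell_n\le(x_0+\epsilon)n\Delta_n^2\right\}.
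\]
The last two conditions have $P$-probability tending to one. Under $Q^n$, the variable $S_n(nx)/(nx)$ is exactly normal with mean $\theta(P)+\Delta_n$ and variance $1/(nx)$. Therefore
\[
P(\mathcal E_n)\le e^{(x_0+\epsilon)n\Delta_n^2/2}\,Q^n(\mathcal E_n)
\le\exp\left[\tfrac12n\Delta_n^2\{x_0+\epsilon-x(1-\epsilon)^2\}\right].
\]
For small $\epsilon$ this tends to zero, and hence $P\{\tau_n(nx)\le t\}\to0$.

For Theorem~\ref{th:main}(b), Lemma~\ref{lem:info} gives $t_P^{\cJ}(x)>u_J$, so we may assume $t>u_J$. Then $\cJ_t(P)<x$. Choose a fixed $Q$ whose ratio in \eqref{eq:J} is below $x$. The law of large numbers gives $\ell_n/n\to D_t(P,Q)$, and \eqref{eq:lr} follows.

For Theorem~\ref{th:test}(b), we have $v_t>1/x$. Take $Q^n=Q_{\lambda_n}$ from \eqref{eq:path}, with $\lambda_n=\delta_n/(2v_t)$. Then $\Delta_n\sim\delta_n/2$, so $|\theta(Q^n)|\le\delta_n$ for large $n$. Under $P$, $\ell_n$ has mean $\{1+o(1)\}n\lambda_n^2v_t/2$ and variance $O(n\lambda_n^2)$. Since $n\lambda_n^2\to\infty$, \eqref{eq:lr} holds with $x_0=1/v_t$.

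\subsection*{Proof of Corollary~\ref{cor:gsd}}

We have $g_n(0)=0$ and $g_n(\theta_A)=\theta_A$, which gives the two equalities. Raising the drift raises the whole path, and this cannot turn a rejection by a one-sided GSD into an acceptance. Since $g_n$ is increasing, the two inequalities follow. If the design stops at analysis $k$, its duration is at most
\[
t_P^{\cI}(x_k)+\sum_{l=1}^{K'}\{\tau_n(nx_l)-t_P^{\cI}(x_l)\}_+ .
\]
The sum has expectation tending to zero by Theorem~\ref{th:test}(a). For large $n$ the drift under $P^n$ is $\theta(P^n)$, so the stopping probabilities converge to $\pi_k(a')$. \hfill$\square$

\end{document}
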